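# The price of interchanging supremum and expectation in cross-validation stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Hong and Fisher bound the fluctuations of the uniform test–training gap in $K$-fold cross-validation by assuming that supremum and expectation can be interchanged. We determine the cost of removing this assumption for bounded losses. With folds of size $m$ and loss variances at most $\sigma^2$, the variance factor $m\sigma^2$ must be replaced by $1+m\sigma^2+\sum_{t\le m}\Gamma_t^2$. Here $\Gamma_t$ is the complexity of the class on subpopulations that contribute $t$ points to a fold. We construct examples attaining this factor for essentially every profile $(\Gamma_t)$ and every $K$, and prove a matching concentration inequality. The inequality strengthens the Bernstein form of Talagrand's inequality, up to constants. For classes of VC dimension $d$, the factor is of order $m\sigma^2+d$, with no logarithm. A further example shows that this bound fails under exponential $\beta$-mixing.

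## 1. Introduction

Cross-validation (Stone, 1974) guards against overfitting by evaluating a model on data withheld from training. Its verdict is useful only if it changes little from one sample to the next. Xu, Hong and Fisher (2017) measure this stability uniformly over a model class, which we identify with its set $\Lambda$ of loss functions.

**Definition 1 (Gaps and stability).** Split $n=Km$ observations into $K\ge2$ folds of size $m$. Let $\mathcal R_s^q(f)$ and $\mathcal R_t^q(f)$ be the average losses on fold $q$ and on its complement. Put

$$U_q=\sup_{f\in\Lambda}\left|\mathcal R_s^q(f)-\mathcal R_t^q(f)\right|,\qquad T_q=U_q-\mathbb E U_q .$$

The class is *one-round $(\beta,\varpi)$-stable* if $\Pr\{U_q\ge\beta\}\le\varpi$.

For a fixed $f$, the test and training errors have the same average over rounds. The meaningful average gap is therefore $K^{-1}\sum_qU_q$. It allows a different model in each round, and it is the quantity controlled in the proof of the convoluted Rademacher bound of Xu et al.

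Rademacher complexity bounds $\mathbb EU_q$. To control $T_q$, Xu et al. derive

$$\operatorname{var}[T_q]\le \frac{2}{m}\sup_{f\in\Lambda}\operatorname{var}[f] \tag{1}$$

from their assumption A5, which interchanges a supremum and an expectation. Their sequel (Xu, Hong and Fisher, 2020) carries the cost of the interchange as an unspecified ratio. We ask how close to (1) one can come without either device.

### 1.1 Classical concentration bounds

Let $Z=\sup_f|\sum_{i\le m}(f(z_i)-\mathbb Ef)|$. Talagrand's (1996) inequality, in the versions of Bousquet (2002) and Klein and Rio (2005), gives Bernstein tails with variance factor

$$m\sigma^2+2\,\mathbb EZ. \tag{2}$$

Other bounds use the strong variance $\mathbb E\sup_f\sum_i(f(z_i)-\mathbb Ef)^2$ (Boucheron et al., 2005). For VC classes, both lead to a factor of order $m\sigma^2+d\log(em/d)$. Better estimates of these two quantities cannot remove the dependence on $m$. For the singletons of $m$ equally likely points, both have order $\log m/\log\log m$, although $m\sigma^2\le1$ and $d=1$.

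The closest precedent for our method is Marchina (2021). That work splits the martingale increments of a supremum into a linear part and a one-signed remainder, and controls the mean of the remainder by expected suprema at smaller sample sizes. We also use the entropy method (Ledoux, 1997; Boucheron, Lugosi and Massart, 2013). Revealing coordinates adaptively is familiar from decision-tree inequalities (O'Donnell et al., 2005).

### 1.2 Summary of the main ideas

For the lower bound, consider losses that can place a few spikes anywhere in a large set. Each loss is almost constant, but the supremum counts the observations that fall in the set. We stack such sets at all dyadic scales. Hardy's inequality then shows that their contributions add up to order $\sum_t\Gamma_t^2$.

For the upper bound, we view the sample as a subset of a large population and ask, one item at a time, whether that item was sampled. Each item has a nonnegative remainder, and we always ask about the item whose remainder is smallest. This turns a bound on the mean remainder into a pointwise bound, which can then be squared.

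Section 2 proves the matching bounds for i.i.d. data. Section 3 gives the $\beta$-mixing example. The appendix compares the new variance factor with (2) and with the VC dimension.

## 2. Sharp bounds for the cross-validated gap in i.i.d. data

### 2.1 Notation and assumptions

Throughout, $c$ and $C$ are positive absolute constants whose values may change. We assume the following.

- **A1.** $\Lambda$ is a countable class of measurable functions with values in $[0,1]$.
- **A2.** The observations are independent with common law $P$, and the folds are chosen independently of them.
- **A3.** $\operatorname{var}_P[f]\le\sigma^2$ for all $f\in\Lambda$.

**Definition 2 (Complexity profile).** Let $\nu_t$ be the empirical measure of $t$ independent draws from a probability measure $\nu$. Put $\Gamma_0=1$ and

$$\Gamma_t=\sup_{\nu\le (m/t)P}\ \mathbb E\sup_{f\in\Lambda}|\nu_tf-\nu f|\quad(1\le t\le m),\qquad v=m\sigma^2+\sum_{t=0}^m\Gamma_t^2 .$$

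By Jensen's inequality, the expected uniform deviation is nonincreasing in the sample size. Hence $\Gamma_t$ is nonincreasing. By symmetrization, $\Gamma_t$ is at most the worst-case Rademacher complexity on $t$ points, normalized as in Xu et al. Also, $m\Gamma_m$ is the quantity $\mathbb EZ$ in (2).

**Lemma 3 (Size of the profile).** *Under A1 and A3:*

1. *$t\Gamma_t\le4t'\Gamma_{t'}$ for $1\le t\le t'\le m$, and $\sum_{t=1}^m\Gamma_t^2\le 8m\Gamma_m$.*
2. *If the losses are binary and $\Lambda$ has VC dimension at most $d$, where $d\ge1$, then $v\le C(m\sigma^2+d)$.*

The proof is in the appendix. To treat one round and the average together, we write, for $k\in\{1,K\}$,

$$G_k=m\sum_{q\le k}U_q,\qquad \overline T_k=\frac1k\sum_{q\le k}T_q=\frac{G_k-\mathbb EG_k}{km},\qquad L=\log(1/\varpi).$$

### 2.2 Lower bounds for the one-round and average gaps

**Theorem 4 (Lower bounds).** *Fix $K\ge2$, $m\ge1$, $\sigma\in(0,1/2]$, and one of the following constraints.*

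- **(P)** *$\Gamma_t\le r_t$ for $1\le t\le m$. Here $(r_t)$ is any sequence with $r_1=1$, $r_t$ nonincreasing, $tr_t$ nondecreasing and $r_t\ge\sigma/\sqrt t$. Put $D=\sum_{t=1}^mr_t^2$.*
- **(V)** *The losses are binary with VC dimension at most $d$, where $1\le d\le m/3$. Put $D=d$.*

*There are a law $P$ and a finite class $\Lambda$, satisfying A1–A3 and the constraint, such that for $k\in\{1,K\}$,*

$$\Pr\left\{\overline T_k\ge\frac cm\sqrt{\frac{(m\sigma^2+D)L}{k}}\right\}>\varpi\qquad\text{whenever } C\le L\le ck(m\sigma^2+D). \tag{3}$$

*If this range is nonempty, then also $\operatorname{var}[\overline T_k]\ge c(m\sigma^2+D)/(km^2)$.*

**Proof.** The variance bound follows from (3) at $L=C$. To prove (3), we change the measure. Suppose that $L\ge5$ and that another law $\Pr'$ of the sample satisfies, for a statistic $G$ and some $\delta>0$,

$$\mathbb E\left(\frac{d\Pr'}{d\Pr}\right)^2\le e^{L/2},\qquad \mathbb E'G-\mathbb EG\ge\delta,\qquad \operatorname{var}'[G]\le\frac{\delta^2}8. \tag{4}$$

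Chebyshev's inequality gives $\Pr'\{G-\mathbb EG\ge\delta/2\}\ge1/2$. Cauchy–Schwarz then gives

$$\Pr\{G-\mathbb EG\ge\delta/2\}\ge\tfrac14e^{-L/2}\ge2\varpi. \tag{5}$$

We bound variances by the Efron–Stein inequality $\operatorname{var}[G]\le\sum_i\mathbb E(G-G^{(i)})^2$. It holds for independent inputs whenever $G^{(i)}$ does not depend on input $i$.

Parts 1–3 treat the case $m\sigma^2<9D$. In these parts, an observation consists of a *level* and an independent *label*, uniform on $\{1,\dots,M\}$. Level $j$ has probability $p_j$ and a height $a_j\le1$. A null level takes the remaining probability, which is at least $3/4$.

*1. The construction for (P).*

Let $\Phi$ be the least concave majorant of $t\mapsto tr_t$ on $\{0,\dots,m\}$, so that $\Phi(0)=0$. The affine function $i\mapsto(t+i)r_t$ dominates $ir_i$. Hence $tr_t\le\Phi(t)\le2tr_t$. The increments $g_i=\Phi(i)-\Phi(i-1)$ are nonnegative and nonincreasing. For $0\le j\le\lfloor\log_2m\rfloor$, put

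$$a_j=g_{2^j}/8,\qquad p_j=2^j/(8m).$$

Let $\Lambda$ consist of all functions $1/2+h$ with the following properties. The function $h$ vanishes on the null level. On level $j$, it takes values in $\{0,\pm a_j\}$ and is nonzero on at most $2^j$ labels.

The $i$th largest value of $|h|$ is at most $g_{\lceil i/2\rceil}/8$. Thus the sum of $|h|$ over $t$ distinct points is at most $\Phi(t)/4\le tr_t/2$. If $\nu\le mP$, every atom of $\nu$ has mass at most $m/M$. As $M\to\infty$, both $\sup_h|\nu h|$ and the probability of a repeated point tend to zero, uniformly in $\nu$. So $\Gamma_t\le r_t$ for large $M$. The loss variances also tend to zero, which gives A3.

Let $N_{qj}$ and $N_j$ count the observations of level $j$ in fold $q$ and in the whole sample. Suppose all labels are distinct. An optimal $h$ places positive spikes on test points and then spends any remaining spikes, with negative sign, on training points. Therefore

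$$mU_q=\sum_ja_j\left[\frac{K-2}{K-1}\min(N_{qj},2^j)+\frac{1}{K-1}\min(N_j,2^j)\right]. \tag{6}$$

Put $w=m\sum_jp_ja_j^2$. Hardy's inequality $\sum_t(\Phi(t)/t)^2\le4\sum_ig_i^2$ gives

$$w\ge\frac1{512}\sum_{i\le m}g_i^2\ge\frac D{2048}.$$

*2. The construction for (V).*

Use one non-null level, with height $1$ and probability $0.6d/m$. Then $w=0.6d$. Let $\Lambda$ consist of the indicators of sets of at most $d$ points of that level. Its VC dimension is at most $d$, and A3 holds for large $M$. Let $N_q$ and $N_{-q}$ count the non-null test and training points. With distinct labels,

$$mU_q=\max\left\{\min(N_q,d),\ \frac{\min(N_{-q},d)}{K-1}\right\}. \tag{7}$$

*3. Fluctuations of the two constructions.*

For now, define the gaps by (6) or (7), as functions of the levels alone. For $0\le\theta\le1/2$, let $\Pr_\theta$ replace $p_j$ by $(1+\theta a_j)p_j$ in the first $k$ folds, taking the extra mass from the null level.

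Move one observation from the null level to level $j$. Then $mU_q$ increases by an amount in $[0,a_j]$ if the observation is in fold $q$, and in $[0,a_j/(K-1)]$ otherwise. We claim that, for an observation in fold $q\le k$, the expected increase of $mU_q$ under $\Pr_\theta$ is at least $c_0a_j$, with $c_0>0$ absolute.

- For (6) with $K\ge3$, Markov's inequality shows that fewer than $2^j$ other test points have level $j$, with probability at least $3/4$. The increase is then at least $a_j/2$.
- For (6) with $K=2$, the same argument applied to the whole sample gives an increase of $a_j$ with probability at least $1/2$.
- For (7), the number $N'$ of other non-null test points is binomial with parameters $m-1$ and $p'$, where $0.6d\le mp'\le0.9d$. If $K\ge3$, the increase is at least $1/2$ when $(d-1)/2\le N'\le d-1$. For large $d$, Chebyshev's inequality bounds the probability of this event below. For bounded $d$, the probability of $N'=d-1$ is already bounded below, uniformly in $m\ge3d$.
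- For (7) with $K=2$, the increase is $1$ when $N_{-q}\le N'<d$. Setting aside one training point and using symmetry gives $\Pr_\theta\{N_{-q}\le N'\}\ge(1-p')/2\ge0.35$. For large $d$, $\Pr_\theta\{N'\ge d\}$ is small. For bounded $d$, use the event that both counts vanish.

This proves the claim. Differentiating the product measure now gives

$$\frac{d}{d\theta}\mathbb E_\theta G_k\ge c_0km\sum_jp_ja_j^2=c_0kw.$$

Efron–Stein, with observation $i$ moved to the null level, gives $\operatorname{var}_\theta[G_k]\le6kw$. Each tilted observation has $\chi^2$-divergence at most

$$\theta^2\sum_jp_ja_j^2+\tfrac43\theta^2\Big(\sum_jp_ja_j\Big)^2\le2\theta^2w/m.$$

The likelihood ratio of the sample thus has second moment at most $e^{2\theta^2kw}$. For $C\le L\le kw$, choose $\theta=\sqrt{L/(4kw)}$. Then (4) holds with $\delta=\frac12c_0\sqrt{kwL}$.

The true gaps agree with (6) or (7) outside an event of probability at most $n^2/M$, and both are bounded independently of $M$. For large $M$, the slack in (5) therefore yields (3) throughout the stated range.

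*4. The case $m\sigma^2\ge9D$.*

Use a single loss. For (V), take a Bernoulli variable with mean $p=\sigma^2$. For (P), take $2\sigma$ times a Bernoulli variable with mean $p=1/2$, for which $\Gamma_t\le\sigma/\sqrt t\le r_t$. By scaling, it suffices to treat a Bernoulli loss with $p\le1/2$ and $\lambda=mp\ge9$. We verify (4) with $\delta=c\sqrt{k\lambda L}$ for $C\le L\le4k\lambda$.

In terms of the fold counts, $mU_q=|N_q-N_{-q}/(K-1)|$. Its mean $e_0$ is at most $\sqrt{2\lambda}$. Changing $p$ to $p(1\pm y/\sqrt\lambda)$ in one fold, where $0\le y\le\sqrt\lambda$, gives a likelihood ratio with second moment at most $e^{2y^2}$.

If $L\ge36k$, take $y=\sqrt{L/(4k)}\ge3$ and make this change in the first $k$ folds, with alternating signs. By Jensen's inequality, $\mathbb E'mU_q\ge y\sqrt\lambda$ for $q\le k$. So the mean of $G_k$ rises by at least $ky\sqrt\lambda/2$. Efron–Stein over folds bounds its variance by $8k\lambda$.

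If $L<36k$, take $y=3$ and $\alpha=e^{-9}\sqrt{L/(2k)}$. Change each of the first $k$ folds independently with probability $\alpha$, using a fair random sign. The $\chi^2$-divergence per fold is at most $\alpha^2e^{18}=L/(2k)$. The expectation of a convex function of a binomial count is convex in the success probability. Hence restoring the original law in the training folds can only lower $\mathbb E'U_q$. For $q\le k$, this gives

$$\mathbb E'mU_q\ge(1-\alpha)e_0+3\alpha\sqrt\lambda\ge e_0+\alpha\sqrt\lambda.$$

Each count has variance at most $10\lambda$, so $\operatorname{var}'[G_k]\le40k\lambda$. In both cases, (4) holds once $L\ge C$. ∎

The conditions in (P) are mild. By Lemma 3, every profile satisfies the two monotonicity conditions up to a factor of four. The last condition leaves room for one loss of variance $\sigma^2$. Letting $\sigma\to0$ shows that no constant multiple of (1) holds in general.

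### 2.3 Matching upper bounds

We use three standard facts.

- **F1 (Entropy inequality).** $\mathbb E_{\mathbb Q}Y\le\mathrm{KL}(\mathbb Q\Vert\mathbb P)+\log\mathbb E_{\mathbb P}e^Y$.
- **F2 (Hoeffding, 1963).** A convex function of the sum of $t$ vectors drawn from a finite population has no larger expectation without replacement than with replacement. To see this, complete the distinct items of a sample with replacement to a uniform $t$-set, and apply Jensen's inequality given that set.
- **F3 (Bousquet, 2002).** Let $Y=t\sup_f|\nu_tf-\nu f|$ for a class satisfying A1, and let $\sigma_\nu^2=\sup_f\operatorname{var}_\nu[f]$. Then $\log\mathbb Ee^{\theta(Y-\mathbb EY)}\le(t\sigma_\nu^2+2\mathbb EY)(e^\theta-\theta-1)$ for $\theta\ge0$. In particular, $\log\mathbb Ee^Y\le3\mathbb EY+t\sigma_\nu^2$.

**Theorem 5 (Concentration with the profile variance).** *Assume A1–A3. For any bounded family of real offsets $(b_f)$, let $Z=\sup_f\{b_f+\sum_{i\le m}f(z_i)\}$. Then*

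$$\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le Cv\theta^2\qquad(0\le\theta\le c).$$

**Proof.**

*1. Reduction to a finite population.*

Passing to a subclass does not increase $v$. By bounded convergence, we may take $\Lambda$ finite. Choose a finite partition on whose cells every loss varies by at most $\epsilon$, and replace each loss by its cell averages. This preserves A3, changes $Z$ by at most $m\epsilon$, and changes each $\Gamma_t$ by at most $2\epsilon$. So we may also assume that $P$ has finite support.

Take a population $\Omega$ of $N\ge4m^2$ items, each carrying a point of that support. Choose it so that its empirical law satisfies $P_N\le2P$ and tends to $P$ as $N\to\infty$. Sampling $m$ items without replacement then converges to i.i.d. sampling. It suffices to prove the bound, with the same $v$, for a uniform $m$-subset of $\Omega$.

Fix $\theta\in(0,1]$. A *state* consists of a nonempty set $B\subseteq\Omega$, an integer $0\le t\le\min(m,|B|)$, and arbitrary offsets. For each state, let $\mathbb P$ be the uniform law on $t$-subsets $S$ of $B$, and put

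$$Z(S)=\max_f\Big\{b_f+\sum_{x\in S}f(x)\Big\},\qquad d\mathbb Q\propto e^{\theta Z}d\mathbb P,\qquad H=\mathrm{KL}(\mathbb Q\Vert\mathbb P),$$

$$p=t/|B|,\qquad u=\max(1,pN/m).$$

Conditioning on whether an item belongs to $S$ produces another state, with updated offsets. Let $f_S$ be the first maximizer in a fixed ordering of $\Lambda$. This choice is consistent under such conditioning. Write $f[A]$ for the average of $f$ over a set $A$.

Let $\kappa$ be the supremum of $H/(uv)$ over all states. It is finite, since $H\le N\log2$. We will show that

$$\kappa\le C_0\theta^2(1+\kappa) \tag{8}$$

for an absolute constant $C_0$.

*2. An item with a small remainder.*

Suppose $t\ge1$, and put $\rho(x)=\mathbb Q(x\in S)/p-1$ for $x\in B$. If $x\in S$, let $S^x=S$. Otherwise, form $S^x$ by replacing a uniformly chosen member of $S$ by $x$. Under $\mathbb P$, the set $S^x$ is uniform among the $t$-sets containing $x$. Therefore

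$$1+\rho(x)=\mathbb E_{\mathbb Q}e^{\theta(Z(S^x)-Z(S))}\in[e^{-\theta},e^\theta]. \tag{9}$$

A first consequence is the crude bound

$$H\le4\theta^2t. \tag{10}$$

Indeed, list $S$ in random order. Under $\mathbb Q$, its first item has density $1+\rho$ with respect to the uniform law. Since $|\rho|\le2\theta$, its relative entropy is at most $4\theta^2$. The chain rule and induction give (10).

Next, evaluate $Z(S^x)$ at $f_S$ and use $e^y\ge1+y$ in (9). This gives $\rho(x)\ge\theta\ell(x)$, where

$$\ell(x)=\mathbb E_{\mathbb Q}\big[(f_S(x)-f_S[S])\mathbf 1\{x\notin S\}\big].$$

Put $\Delta=\mathbb E_{\mathbb Q}\max_f|f[S]-f[B]|\le1$. The average of $\rho$ over $B$ is zero. Since $\sum_{x\in S}(f(x)-f[S])=0$, the average of $\ell$ is $\mathbb E_{\mathbb Q}(f_S[B]-f_S[S])\ge-\Delta$.

Choose an item $x$ minimizing $\rho-\theta\ell$. It satisfies $0\le\rho(x)-\theta\ell(x)\le\theta\Delta$. Also, $|\ell(x)|\le\mathbb E_{\mathbb Q}|f_S(x)-f_S[B]|+\Delta$. Hence, for this item,

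$$\rho(x)^2\le2\theta^2\,\mathbb E_{\mathbb Q}(f_S(x)-f_S[B])^2+8\theta^2\Delta^2. \tag{11}$$

To bound $\Delta$, let $\nu$ be the law of a uniform item of $B$. Then $\nu\le(2um/t)P$, so $t\sigma_\nu^2\le2um\sigma^2$. By monotonicity in the sample size, the expected uniform deviation of $\nu_t$ is at most $\Gamma_{\lfloor t/(2u)\rfloor}$. Apply F1, F2 and F3 in turn to $t\max_f|f[S]-f[B]|$. The result is

$$\Delta\le3\Gamma_{\lfloor t/(2u)\rfloor}+\frac{H+2uv}{t}. \tag{12}$$

*3. Revealing the sample.*

If $t=0$, then $H=0$. If $p>1/4$, then $u\ge m$, and (10) gives $H\le4\theta^2uv$. It remains to treat a state with $t\ge1$ and $p\le1/4$.

Starting from this state, repeatedly choose the item of part 2 and reveal whether it belongs to $S$. A subscript $i$ refers to the state after $i$ steps, and $x_i$ is the item chosen there. Stop at the first time $\tau$ at which $t_\tau=0$ or $p_\tau>2p$.

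For $i<\tau$, we have $p_i\le1/2$. The relative entropy of the revealed bit is at most its $\chi^2$-divergence, which is

$$\frac{p_i\,\rho_i(x_i)^2}{1-p_i}\le2p_i\,\rho_i(x_i)^2.$$

Apply the chain rule, using (11) before time $\tau$ and (10) at time $\tau$. By the tower property,

$$H\le\theta^2(4I_1+16I_2+4I_3), \tag{13}$$

where

$$I_1=\mathbb E_{\mathbb Q}\sum_{i<\tau}p_i\big(f_S(x_i)-f_S[B_i]\big)^2,\qquad I_2=\mathbb E_{\mathbb Q}\sum_{i<\tau}p_i\Delta_i^2,\qquad I_3=\mathbb E_{\mathbb Q}t_\tau.$$

*4. Bounding the three terms.*

For $I_1$, put $W_f(A)=\sum_{x\in A}(f(x)-f[A])^2$. For every $f$,

$$W_f(B_i)-W_f(B_{i+1})=\frac{|B_i|}{|B_i|-1}\big(f(x_i)-f[B_i]\big)^2.$$

This telescopes along every realization, in particular for $f=f_S$. Since $W_f(B)\le W_f(\Omega)\le2N\sigma^2$ and $p_i\le2p$, we get

$$I_1\le4pN\sigma^2\le4uv.$$

For $I_2$, note that $u_i\le2u$ and $H_i\le2\kappa uv$ before time $\tau$. With $A=(2\kappa+4)uv$, inequality (12) and $\Delta_i\le1$ give

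$$\Delta_i\le3\Gamma_{\lfloor t_i/(4u)\rfloor}+\min(1,A/t_i).$$

By (9), $p_i\le e\,\mathbb Q_i(x_i\in S)$. Thus $I_2\le e\,\mathbb E_{\mathbb Q}\sum_{i<\tau}\mathbf 1\{x_i\in S\}\Delta_i^2$. Each value of $t_i$ occurs at most once among the steps with $x_i\in S$. Moreover,

$$\sum_{j\ge1}\min(1,A/j)^2\le\int_0^\infty\min(1,A/y)^2\,dy=2A, \tag{14}$$

and $\lfloor j/(4u)\rfloor$ takes each value at most $5u$ times. Consequently,

$$I_2\le e\sum_{j=1}^m\left[18\Gamma^2_{\lfloor j/(4u)\rfloor}+2\min(1,A/j)^2\right]\le e(90uv+4A).$$

For $I_3$, continue revealing items after time $\tau$ in a fixed order. Under $\mathbb P$, the next bit equals one with conditional probability $t_i/|B_i|$, whichever item is chosen. So the bits form a uniformly random arrangement of $t$ ones. If $t_\tau=j\ge1$, the last $\lfloor j/(2p)\rfloor$ bits contain at least $j$ ones. Markov's inequality and F2 give

$$\mathbb P(t_\tau=j)\le2^{-j}(1+p)^{j/(2p)}\le(\sqrt e/2)^j.$$

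Hence $\mathbb E_{\mathbb P}e^{t_\tau/10}\le\sum_{j\ge0}(e^{0.6}/2)^j<12$. By F1,

$$I_3\le10(H+\log12)\le(10\kappa+25)uv.$$

*5. Completing the proof.*

Substituting these bounds in (13) and taking the supremum over states proves (8). For $\theta^2\le1/(2C_0)$, it follows that $\kappa\le2C_0\theta^2$.

The original state has $B=\Omega$, $t=m$ and $u=1$. With $\psi(\theta)=\log\mathbb Ee^{\theta(Z-\mathbb EZ)}$, its entropy is $H=\theta\psi'(\theta)-\psi(\theta)$. Thus $(\psi(\theta)/\theta)'\le2C_0v$. Integrating from zero, as in Herbst's argument, proves the theorem. ∎

By Lemma 3, $v$ is at most a constant times one plus the factor (2). It can be much smaller. For the singleton example of Section 1.1, $v$ stays bounded while (2) diverges. The offsets in Theorem 5 let us apply it to one fold while holding the others fixed.

**Theorem 6 (Upper bounds for the one-round and average gaps).** *Under A1–A3, for $k\in\{1,K\}$ and $\varpi\in(0,1)$,*

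$$\Pr\left\{\overline T_k\ge\frac Cm\left(\sqrt{\frac{vL}k}+\frac Lk\right)\right\}\le\varpi,\qquad \operatorname{var}[\overline T_k]\le\frac{Cv}{km^2}.$$

*For binary losses of VC dimension at most $d$, where $d\ge1$, one may replace $v$ by $m\sigma^2+d$.*

**Proof.** Adjoining the functions $1-f$ to $\Lambda$ leaves $v$ unchanged. Fix all folds except fold $j$. Then $mU_j$ has the form in Theorem 5, and so does $(K-1)mU_q$ for each $q\ne j$.

For $G_1$, the conditional centered log-moment generating function is therefore at most $Cv\theta^2$ if $j=1$, and at most $Cv\theta^2/(K-1)^2$ otherwise. The variable $G_K/2$ is a convex combination of the $K$ variables above. By Hölder's inequality, the corresponding bound for $G_K$ is $4Cv\theta^2$, for $\theta\le c/2$.

By Jensen's inequality, these bounds pass to the increments of the Doob martingale that reveals one fold at a time. Summing over folds gives

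$$\log\mathbb Ee^{\theta(G_k-\mathbb EG_k)}\le Ckv\theta^2\qquad(0\le\theta\le c).$$

Chernoff's method gives the tail bound, and letting $\theta\downarrow0$ gives the variance bound. The last statement follows from Lemma 3. ∎

Theorems 4 and 6 match up to absolute constants throughout the range of (3). In particular, for $C\le d\le n/(3K)$, the worst cases over binary classes of VC dimension at most $d$ are

$$\sup\operatorname{var}[T_q]\asymp\frac{K\sigma^2}{n}+\frac{K^2d}{n^2},\qquad \sup\operatorname{var}\Big[\frac1K\sum_qT_q\Big]\asymp\frac{\sigma^2}{n}+\frac{Kd}{n^2}.$$

So (1) survives, up to a constant, exactly when $K$ is at most of order $n\sigma^2/d$. Up to that point, the worst-case variance of the average gap has the same order for every $K$. Beyond it, the variance grows linearly in $K$. Averaging reduces the worst-case variance by a factor of order $K$ despite the overlap of the training sets, and the autocovariance term in the convoluted bound of Xu et al. is not needed.

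## 3. A lower bound for the cross-validated gap in the non-i.i.d. case

Xu et al. treat stationary $\beta$-mixing data with the independent blocks of Yu (1994). We show that a dependence on the block length cannot be avoided. In this section the folds are consecutive intervals, and $\beta_l$ is the mixing coefficient between $(z_i)_{i\le0}$ and $(z_i)_{i\ge l}$.

**Theorem 7 (Lower bound under mixing).** *Let $K\ge2$, $\sigma>0$, and let $a$ be an integer with $4\le a\le m/4$. There are a stationary process and a binary class of VC dimension one such that:*

1. *$\beta_l\le2a/m$ for $1\le l<a$, and $\beta_l=0$ for $l\ge a$;*
2. *$\operatorname{var}[\sum_{i=1}^lf(z_i)]\le l\sigma^2$ for all $f$ and $l$;*
3. *$\operatorname{var}[T_q]\ge c(a/m)^2$ for every $q$.*

**Proof.** Let $(Y_j)_{j\in\mathbb Z}$ be independent and uniform on $\{1,\dots,M\}$. Independently, mark each integer with probability $1/m$. Put $z_i=Y_j$, where $j$ is the latest marked integer in $(i-a,i]$. If there is none, put $z_i=Y_i$. Let $\Lambda$ consist of the singleton indicators.

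Resample the marks and labels at all times $j\le0$. The resulting future $(z_i)_{i\ge l}$ has the original law and is independent of the original past. It agrees with the original future unless one of the two copies has a mark in $(l-a,0]$. This proves (1).

Each $z_i$ is uniform, and observations at distance at least $a$ are independent. The variance in (2) is therefore at most $2al/M$, which suffices for large $M$.

For large $M$, all labels $Y_j$ with $-a<j\le n$ are distinct with probability at least $1/2$. Work on this event, which is independent of the marks.

- If the test fold contains exactly one mark, in its first half, then one value occurs $a$ times there and nowhere else. So $mU_q\ge a$.
- If $K\ge3$ and there is no mark in the test fold or the $a$ positions before it, then $mU_q\le\max\{1,a/(K-1)\}\le a/2$.
- If $K=2$ and there is no mark in $(-a,n]$, then $mU_q=1\le a/2$.

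Each of these events has probability at least an absolute constant. This proves (3). ∎

Under the constraint $\beta_l\le e^{-l}$, we may take $a=\lfloor\frac12\log m\rfloor$ for large $m$. With $\sigma^2=1/m$, the variance is then at least $c(\log m)^2/m^2$, whereas independent data give at most $C/m^2$. More generally, a nonincreasing envelope $\bar\beta_l$ permits any $a$ in the stated range with $\mu\bar\beta_a\ge1$, where $\mu=m/(2a)$. Up to constants, this is the threshold at which the error term of the independent-block argument becomes trivial.

## 4. Conclusion

For bounded losses, dropping the interchange assumption adds the sum of squares of the complexity profile to the variance factor. Our examples attain this term for every number of folds, and Theorem 6 shows that nothing larger is needed. For VC classes, the added cost is the dimension itself.

The results have limits. They describe fluctuations around the expected gap, which may be larger than the fluctuations. Sharpness holds in the worst case for a given profile or dimension, and in the Gaussian range of (3). The exponential bound covers only the upper tail, and its constants are not optimized. The corresponding question for unbounded losses with a finite Orlicz norm is not settled here.

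## Appendix A. Supplementary proof

**Proof of Lemma 3.** Write $\|\cdot\|$ for the supremum norm over $\Lambda$.

*1. Comparison of scales.* Let $\nu\le(m/t)P$. Choose a probability measure $\nu'$ with $t\nu\le t'\nu'\le mP$, by interpolating between $t\nu$ and $mP$. Generate $t'$ draws from $\nu'$ by using $\nu$ with probability $t/t'$ and a complementary law otherwise.

Condition on these choices. Let $X$ be the sum of $\delta_{z_i}-\nu$ over the draws from $\nu$, and write $t'(\nu'_{t'}-\nu')=X+W$. Then $X$ is centered and independent of $W$. For an independent copy $X'$,

$$\mathbb E\|X\|\le\mathbb E\|X-X'\|\le2\mathbb E\|X+W\|.$$

The left side is nondecreasing in the number of draws from $\nu$. That number is binomial with integer mean $t$, so it is at least $t$ with probability at least $1/2$. Hence $t\Gamma_t\le4t'\Gamma_{t'}$. Taking $t'=m$ gives $\Gamma_t\le\min(1,4m\Gamma_m/t)$, and (14) bounds the sum of squares.

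*2. VC classes.* Let $d\le t\le m$ and $\nu\le(m/t)P$, so that $t\sigma_\nu^2\le m\sigma^2$. Replace $f$ by $1-f$ whenever $\nu f>1/2$. This preserves $y=t\,\mathbb E\|\nu_t-\nu\|$ and ensures $\nu f\le2\sigma_\nu^2$. By Sauer's lemma, the new class has at most $2(et/d)^d$ traces on $t$ points.

Put $h_t=\log4+d\log(et/d)$. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$y\le2\,\mathbb E\sqrt{2h_t\sup_f\sum_{i\le t}f(z_i)}\le\sqrt{8h_t(y+2m\sigma^2)}\le4h_t+\frac y2+m\sigma^2.$$

Since also $\Gamma_t\le1$, we obtain

$$\Gamma_t\le\min\left(1,\frac{2m\sigma^2}{t}\right)+\frac{24d\log(et/d)}{t}.$$

The squares of the first term sum to at most $4m\sigma^2$, by (14). The squares of the second sum over $t\ge d$ to at most $Cd$. The indices $0\le t<d$ contribute at most $d$. ∎

## References

S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Annals of Probability*, 33:514–560, 2005.

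S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500, 2002.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33:1060–1077, 2005.

M. Ledoux. On Talagrand's deviation inequalities for product measures. *ESAIM: Probability and Statistics*, 1:63–87, 1997.

A. Marchina. Concentration inequalities for suprema of unbounded empirical processes. *Annales Henri Lebesgue*, 4:831–861, 2021.

R. O'Donnell, M. Saks, O. Schramm and R. Servedio. Every decision tree has an influential variable. In *Proceedings of FOCS*, pages 31–39, 2005.

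M. Stone. Cross-validatory choice and assessment of statistical predictions. *Journal of the Royal Statistical Society, Series B*, 36:111–147, 1974.

M. Talagrand. New concentration inequalities in product spaces. *Inventiones Mathematicae*, 126:505–563, 1996.

N. Xu, J. Hong and T. C. G. Fisher. $(\beta,\varpi)$-stability for cross-validation and the choice of the number of folds. arXiv:1705.07349, 2017.

N. Xu, J. Hong and T. C. G. Fisher. Rademacher upper bounds for cross-validation errors with an application to the lasso. arXiv:2007.15598, 2020.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22:94–116, 1994.
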